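# Sharp Prediction-Error Exponents for Constrained Particle Filters with Gaussian Process Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A constrained particle filter keeps its particles in a prescribed set, usually by truncating the posterior, at a cost proportional to the excluded mass $\eta$. We determine how far any choice of feasible particles and nonnegative weights can improve on this cost. The error is the total variation error of the one-step prediction, and $\eta\to0$ with the time and the observations fixed. We assume a closed convex constraint set, nondegenerate additive Gaussian process noise, Lipschitz dynamics asymptotic to an invertible linear map, and posterior tails of order $e^{-V}$ with $V$ homogeneous of degree $p$. In every dimension $d$, the logarithm of the optimal error is determined to first order by the largest dilate of one convex body that fits in the constraint set. The optimal error is $\eta^{1+o(1)}$ for $p<2$, a strictly higher power of $\eta$ for $p=2$, and $\eta^{\Theta(\log\log(1/\eta))}$ for $p>2$. The exponents are explicit for elliptical tails, and $O(\log^d(1/\eta))$ particles suffice when $p\ge2$. For the standard nonlinear growth benchmark with Gaussian noises, the optimal error is $\eta^{(3/8+o(1))\log\log(1/\eta)}$, and a recursive filter attains it.**

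***Index Terms*—Constrained Particle Filter; Lower Bounds; Density Truncation; Weighted Approximation.**

## I. Introduction

In tracking, navigation and process control, a state estimator is often required to work inside a region fixed by the application. The particle filter [1] represents the posterior by weighted samples, and its convergence without such a requirement is well understood [2]. Constraints are commonly enforced by discarding infeasible samples [3] or by truncating densities [4].

Amor, Bouaynaya, Shterenberg and Chebbi [5] analyzed this practice, known as pointwise density truncation (PoDeT). If each truncation removes mass at most $\eta$ and the likelihood is bounded above and below, they bound the limiting error at time $t$ by $C_t\eta$. Later work gave upper bounds for truncated models, including bounds uniform in time [6]–[8]. These results concern particular schemes and do not identify the smallest error that feasible particles can achieve.

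For the current posterior the answer is immediate. A probability measure on a set of posterior mass $1-\eta$ is at distance at least $2\eta$ from the posterior, and truncation attains this. However, the next step of the recursion sees the particles only through their prediction. Process noise carries feasible particles across the boundary, so suitable weights may reproduce the effect of the missing tail.

The closest results concern a scalar Gaussian law. Let its variance be $\sigma^2$, let the noise have unit variance, and put $r=(1+\sigma^2)^{-1/2}$. Polyanskiy and Wu [9, Eq. (32)] showed that every law on a symmetric interval has output error at least $\eta^{(1+r)/(1-r)+o(1)}$. The Gauss quadrature of Wu and Verdú [10] achieves the exponent $\frac12\log(1+\sigma^{-2})$, which beats truncation for small $\sigma$. The advantage of quadrature over truncation is studied for Laplace transforms in [11], and Ma, Wu and Yang [12] treat the related restriction on the number of atoms. These bounds do not match in the exponent.

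This letter proves matching exponents in every dimension, for every closed convex constraint set and every homogeneous tail profile. The exponent of truncation is optimal exactly when the tails have degree $p<2$. The proofs locate the points at which a smoothed test function, weighted by the posterior tail, can attain its maximum. For polynomials this idea is due to Mhaskar, Saff and Rakhmanov [13]–[15]. The reduction to finitely many particles uses moment matching, as in [10], [12].

## II. Constrained Filtering

### A. State-Space Model

The state evolves in $\mathbb R^d$ according to

$$x_t=f_t(x_{t-1})+Q^{1/2}Z_t,\tag{1}$$

where the $Z_t$ are independent standard Gaussian vectors and $Q$ is positive definite. Each $f_t$ is Lipschitz, and $f_t(x)=F_tx+o(|x|)$ with $F_t$ invertible. A term $o(|x|^p)$ means one bounded in absolute value by $\varepsilon|x|^p+C_\varepsilon$ for every $\varepsilon>0$.

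The observations are fixed, and their likelihoods $g_t$ are bounded and positive. As in [2], [5], $b_t$ is the prediction map, $a_t$ is the Bayes update, and $\nu_t=a_tb_t\nu_{t-1}$ is the posterior. We write $(\nu,\chi)=\int\chi\,d\nu$ and $\|\nu\|=\sup_{|\chi|\le1}|(\nu,\chi)|$. Prediction does not increase this norm, and probability measures satisfy

$$\|a_t\nu-a_t\nu'\|\le\frac{2\|g_t\|_\infty}{(\nu',g_t)}\|\nu-\nu'\|.\tag{2}$$

The standard Gaussian density is $\phi$, and $B(x,\rho)$ is a Euclidean ball.

### B. Tail Profiles

Let $V$ be continuous, positive away from the origin, and homogeneous of degree $p>0$, so that $V(sx)=s^pV(x)$ for $s>0$. A probability measure $\mu$ has *profile* $V$ if, for every $\varepsilon\in(0,1)$ and some $c_\varepsilon>0$,

$$(\mu,e^{(1-\varepsilon)V})<\infty,\qquad \mu(dx)\ge c_\varepsilon e^{-(1+\varepsilon)V(x)}dx.\tag{3}$$

Neither convexity nor symmetry is required. Continuity and homogeneity give

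$$|V(x+x')-V(x)|\le\varepsilon V(x)+C_\varepsilon|x'|^p.\tag{4}$$

**Lemma 1.** *The map $f_t$ is onto and sends a measure with profile $V$ to one with profile $V\circ F_t^{-1}$. Every $\nu_t$, $t\ge1$, has a profile of degree $p$ in each of the following cases.*

1. *$p<2$, $\nu_0$ has a profile of degree $p$, and each $g_t$ is bounded away from zero.*
2. *$p=2$, $\nu_0$ is Gaussian with covariance $\Sigma_0\succ0$, and $-\log g_t=\frac12x^\top M_tx+o(|x|^2)$ with $M_t\succeq0$. The profile is $\frac12x^\top\Sigma_t^{-1}x$, where $\Sigma_t^{-1}=(F_t\Sigma_{t-1}F_t^\top+Q)^{-1}+M_t$.*
3. *$p>2$, $\nu_0$ is arbitrary, and $-\log g_t=V+o(|x|^p)$. The profile is $V$.*

*Proof.* For the first claim we may take $F_t$ to be the identity. The map $x\mapsto y+x-f_t(x)$ preserves a large ball, so Brouwer's theorem shows that $f_t$ is onto. Hence the volume of $f_t^{-1}(A)$ is at least $\mathrm{Lip}(f_t)^{-d}$ times that of $A$. Together with $V\circ f_t=V+o(|x|^p)$, this preserves both parts of (3).

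In case 1, adding Gaussian noise preserves the profile by (4), and the update changes the measure by a factor bounded above and below.

In case 2, the inverse covariance form of a sum is the infimal convolution of the two inverse covariance forms. Independence therefore gives the first part of (3) for the prediction. Convolving the Gaussian minorant gives the second. The update then adds $\frac12x^\top M_tx$ to the profile.

In case 3, the predictive density lies between $ce^{-C|x|^2}$ and $C$, so the likelihood determines the profile. □

### C. Constrained Approximation

Fix $t$ and write $\mu=\nu_t$, $b=b_{t+1}$, $f=f_{t+1}$ and $F=F_{t+1}$. From now on, $\mu$ has a profile $V$ of degree $p$. Let $I\ne\mathbb R^d$ be closed and convex, and put $\eta=\mu(I^c)$. The optimal prediction error is

$$\Delta(I)=\inf\{\|b\nu-b\mu\|:\ \nu\text{ is a probability measure on }I\}.\tag{5}$$

We write $\Delta_N(I)$ when $\nu$ is restricted to at most $N$ atoms. Any filter with feasible particles and nonnegative weights has prediction error at least $\Delta(I)$ in every realization. All limits $\eta\to0$ are uniform over $I$, with $\mu$ and $b$ fixed.

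**Lemma 2.** *Let $E(I)=\inf_{x\notin I}V(x)$ and $T\mu=\mu(\cdot\mid I)$. As $\eta\to0$,*

$$E(I)\sim\log(1/\eta),\qquad\|bT\mu-b\mu\|=(2+o(1))\eta.$$

*Proof.* Markov's inequality gives $\eta\le C_\varepsilon e^{-(1-\varepsilon)E(I)}$. If $x\notin I$, separation gives a unit ball inside $B(x,2)$ that misses $I$. By (3) and (4), $\eta\ge c'_\varepsilon e^{-(1+\varepsilon)V(x)}$. This proves the first claim.

Next, $T\mu-\mu=\eta(T\mu-\mu')$, where $\mu'=\mu(\cdot\mid I^c)$. We have $bT\mu\to b\mu$ in total variation, while $b\mu'$ gives vanishing mass to every fixed ball. Thus $\|bT\mu-b\mu'\|\to2$. □

## III. Performance Limits

### A. The Critical Body

Multiply the current state by $OQ^{-1/2}F$ and the next state by $OQ^{-1/2}$, where $O$ is any orthogonal matrix. In these *normalized coordinates*, the noise is standard and $f(x)=x+o(|x|)$. We keep the symbols $V$ and $I$ for the transformed profile and set.

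The image $m$ of $\mu$ under $f$ has profile $V$, and $b\mu=m*\phi$. For fixed $C$ and $L\to\infty$, (3) and (4) give

$$\int_{B(0,CL)}e^Vdm\le e^{o(L^p)},\qquad m(dy)\ge e^{-V(y_0)-o(L^p)}dy\ \text{ on }B(y_0,1),\tag{6}$$

uniformly for $|y_0|\le CL$.

For $p\ge2$ and $L>0$, let $\mathcal F_L$ consist of the functions $u$, real on $\mathbb R^d$, that satisfy $\max_{\mathbb R^d}|u|e^{-V}=1$ and are

- entire on $\mathbb C^d$ with $|u(y+iy')|\le e^{L^2+|y'|^2/2}$, if $p=2$;
- polynomials of degree at most $L^p$, if $p>2$.

Define the contact set

$$S=\{z:\ |u(Lz)|=e^{V(Lz)}\text{ for some }L>0,\ u\in\mathcal F_L\}.$$

For $p<2$, put $S=\{V\le1\}$. The *critical body* $\mathcal K$ is the closed convex hull of $S$. In the original coordinates it depends only on $V$ if $p\ne2$, and on $V,F,Q$ if $p=2$. Finally, put

$$L(I)=\sup\{L:L\mathcal K\subset I\},\qquad R(L)=\begin{cases}L^p,&p\le2,\\(\frac p2-1)L^p\log L,&p>2.\end{cases}\tag{7}$$

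We shall prove that $\log(1/\Delta(I))\sim R(L(I))$.

**Lemma 3.** *The set $\mathcal K$ is compact and contains the origin in its interior. If $p\ge2$, there is $M\ge1$ such that $3\mathcal K\subset B(0,M)$ and, for all $L>0$ and $u\in\mathcal F_L$,*

$$|u(y)|\le e^{V(y)/2-L^p}\qquad(|y|\ge ML).\tag{8}$$

*Proof.* The case $p<2$ is clear. For $p=2$, (8) follows from $|u|\le e^{L^2}$. For $p>2$, we have $|u|\le e^{CL^p}$ on $B(0,L)$. Chebyshev's growth bound on lines through the origin gives $|u(y)|\le(2e^C|y|/L)^{L^p}$ outside that ball, and (8) follows. In particular $S$ is bounded, and we may enlarge $M$ as stated.

For a unit vector $e$ and $0<\theta\le1$, take $u=2+\sin(\theta e\cdot y)$ if $p=2$, and $u=2+\theta e\cdot y$ if $p>2$. Since $V=O(|y|^2)$ near zero, the maximum of $|u|e^{-V}$ exceeds $2$. Since $|u|\le2+|y|$, it is attained in a ball independent of $\theta$. For small $\theta$, the inequality $|u|>2$ in that ball forces $e\cdot y>0$. A multiple of $u$ lies in some $\mathcal F_L$, so the support function of $\mathcal K$ is positive in every direction. □

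Both $L(I)$ and $E(I)^{1/p}$ are therefore comparable to the distance from the origin to $I^c$. By Lemma 2,

$$L(I)^p\asymp\log(1/\eta).\tag{9}$$

### B. Estimates for Test Functions

The next lemma shows that the functions in $\mathcal F_L$ carry most of their $m$-integral near $L\mathcal K$.

**Lemma 4.** *Let $p\ge2$, $0<\varepsilon<1$ and $D=(1+2\varepsilon)L\mathcal K$. For all large $L$, every $u\in\mathcal F_L$ satisfies*

$$\int_{D^c}|u|\,dm\le\int_D|u|\,dm.$$

*Proof.* Choose a small $\beta>0$, and set $\theta=\beta^{3/2}$ and $j=\lfloor\beta L^p\rfloor$. We claim that

$$|u|\le e^{V-\theta L^p}\quad\text{on }B(0,ML)\setminus D.\tag{10}$$

Suppose this fails at $\bar y$. Define

$$H(y)=\begin{cases}\prod_{i=1}^d\cos^j\big(\frac{y_i-\bar y_i}{2ML}\big),&p=2,\\[2pt]\big(1-\frac{|y-\bar y|^2}{4M^2L^2}\big)^j,&p>2.\end{cases}$$

Then $H(\bar y)=1$, and on $B(0,ML)$,

$$0\le H(y)\le\exp\big(-j|y-\bar y|^2/(8M^2L^2)\big).\tag{11}$$

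Let $\lambda$ be the maximum of $|uH|e^{-(1+\theta)V}$ on $\mathbb R^d$, attained at $y^*$. Evaluation at $\bar y$ gives $\lambda\ge e^{-C_0\theta L^p}$, where $C_0=1+\max_{B(0,M)}V$.

The function $U(y)=\lambda^{-1}(uH)((1+\theta)^{-1/p}y)$ satisfies $\max|U|e^{-V}=1$. It belongs to $\mathcal F_{(1+\varepsilon)L}$ when $\beta$ is small. Indeed, for $p>2$ its degree is at most $(1+2\beta)L^p$. For $p=2$, we have

$$\log|H(y+iy')|\le\beta\sqrt d\,L|y'|\le\tfrac12\theta|y'|^2+\tfrac12d\sqrt\beta\,L^2,$$

so $\log|U(y+iy')|\le(1+C_0\theta+d\sqrt\beta/2)L^2+|y'|^2/2$.

The definition of $\mathcal K$ now gives $y^*\in(1+\varepsilon)L\mathcal K$. Since $\bar y\notin D$, we have $|y^*-\bar y|\ge c\varepsilon L$. By (11), $\lambda\le H(y^*)\le e^{-c'\varepsilon^2\beta L^p}$, where $c'>0$ does not depend on $\beta$ or $u$. For small $\beta$ this contradicts the lower bound on $\lambda$, proving (10). Together with (6) and (8), it yields

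$$\int_{D^c}|u|\,dm\le e^{-\theta L^p+o(L^p)}.$$

Now choose $y_0\in L\mathcal K$ with $|u(y_0)|=e^{V(y_0)}$. For large $L$, the ball $B=B(y_0,1)$ lies in $D$. A polynomial $P$ of degree at most $k=\lceil L^p\rceil$ satisfies

$$\int_B|P|\,dy\ge ck^{-2d}\max_B|P|,$$

because Markov's polynomial inequality bounds its gradient on $B$ by $Ck^2\max_B|P|$.

For $p>2$, apply this to $u$. For $p=2$, apply it to the Taylor polynomial of $u$ at $y_0$. Cauchy's estimate bounds the $n$th directional derivatives of $u$ at real points by $n!\,e^{L^2}(e/n)^{n/2}$. The remainder on $B$ is therefore at most $e^{-L^2}$ for large $L$, whereas $|u(y_0)|\ge1$. In both cases (6) gives $\int_D|u|\,dm\ge e^{-o(L^p)}$, uniformly in $u$. □

Conversely, a smoothed test function can isolate a neighborhood of any contact point.

**Lemma 5.** *Let $p\ge2$, $z\in S$ and $\delta,\varepsilon\in(0,1)$. For all large $L$ there is a real function $\chi$ with $\|\chi\|_\infty\le e^{(1+\varepsilon)R(L)}$ such that $\Psi=\chi*\phi$ satisfies*

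$$\Psi\le0\ \text{ off }B(Lz,\delta L),\qquad(m,\Psi)\ge e^{-\varepsilon L^p},\tag{12}$$

$$|\Psi|\le e^V,\qquad\Psi(Lz)\ge e^{V(Lz)-\varepsilon L^p}.\tag{13}$$

*Proof.* Take $u\in\mathcal F_{L_0}$ with $|u(L_0z)|=e^{V(L_0z)}$. Write $x=y/L$ and $q=\sum_i(x_i-z_i)^2$. Since $u$ grows at most polynomially on $\mathbb R^d$, there is $M_1\ge1$ such that

$$(1+q)^2\max(1,|u(L_0x)|)^{1/L_0^p}\le e^{V(x)/2-1}\qquad(q\ge M_1^2).\tag{14}$$

Choose a small $\beta>0$, and set $\theta=\beta^2$ and $j=\lfloor\beta L^p\rfloor$. Let $n$ be the largest even integer with $nL_0^p\le(1-\theta)L^p$. Define

$$\Phi(y)=(1-q/M_1^2)^{2j}u(L_0x)^n,\qquad\Psi(y)=(\delta^2-q)\,\Phi(y)\,e^{-\theta\sum_iy_i^2/4}.$$

*Estimates on real space.* Since $\Phi\ge0$, the sign condition holds. Using $|u|\le e^V$ for $q\le M_1^2$, and (14) otherwise, we obtain $\Phi\le e^{(1-\theta)V}$ everywhere and

$$\Phi\le e^{(1-\theta)V-c_1\beta L^p}\qquad(q\ge\delta^2),$$

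where $c_1=\delta^2/M_1^2$. Hence $|\Psi|\le e^V$ for large $L$, and the negative part of $\Psi$ has $m$-integral $O(e^{-c_1\beta L^p})$.

On $B(Lz,1)$, continuity of $u$ gives

$$\Psi\ge\exp\big(V(Lz)-C_1\theta L^p-o(L^p)\big),\qquad C_1=V(z)+|z|^2/4.$$

By (6), the positive part has integral at least $e^{-C_1\theta L^p-o(L^p)}$. Since $\theta=\beta^2$, both (12) and (13) follow for small $\beta$.

*Estimates on complex space.* For $\zeta=y+iy'$, the Gaussian factor has modulus $e^{\theta|y'|^2/2-\theta|\zeta|^2/4}$. Differentiation in $|\zeta|$ shows that

$$(1+|\zeta|/L)^ke^{-\theta|\zeta|^2/8}\le\big(1+2\sqrt{k/\theta}/L\big)^k.\tag{15}$$

If $p=2$, the factor $u^n$ is bounded by $e^{L^2+(1-\theta)|y'|^2/2}$. The polynomial factors are bounded by $[C_2(1+|\zeta|/L)]^k$, where $k=5\beta L^2$ and $C_2$ is independent of $\beta$. If $p>2$, all factors except the Gaussian are together bounded by $e^{O(L^p)}(1+|\zeta|/L)^k$, where $k=(1+5\beta)L^p$. Thus (15) gives

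$$|\Psi(y+iy')|\le A\,e^{(1-\theta/4)|y'|^2/2},\tag{16}$$

where

$$\log A\le\begin{cases}\big(1+O(\beta\log(1/\beta))\big)L^2,&p=2,\\(1+5\beta)R(L)+O_\beta(L^p),&p>2.\end{cases}$$

*Deconvolution.* Let $Z,Z'$ be independent standard Gaussian vectors, and put $\chi(y)=\mathbb E\Psi(y+iZ)$. This function is real, and (16) bounds it by $(4/\theta)^{d/2}A$. The law of $Z'+iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives

$$(\chi*\phi)(y)=\mathbb E\Psi(y+Z'+iZ)=\Psi(y),$$

with integrability supplied by (16). Taking $\beta$ small completes the proof. □

### C. The Optimal Error

**Theorem 1.** *In model (1), let $\mu$ have a profile of degree $p$ and let $I$ be closed and convex. As $\eta\to0$,*

$$\Delta(I)\le\exp\big(-(1-o(1))R(L(I))\big).$$

*If $p\ge2$, the same bound holds for $\Delta_N(I)$ whenever $N\ge C\log^d(1/\eta)$, with $C$ independent of $I$.*

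*Proof.* For $p<2$, convexity gives $L(I)^p=E(I)$, so truncation suffices by Lemma 2.

Let $p\ge2$. Fix $\varepsilon\in(0,1)$, and put $L=L(I)/(1+3\varepsilon)$ and $D=(1+2\varepsilon)L\mathcal K$. If $v=\chi*\phi$ with $|\chi|\le1$, and $P_k$ is its Taylor polynomial of degree $k$ at zero, then

$$|v(y+iy')|\le e^{|y'|^2/2},\qquad|v(y)-P_k(y)|\le\frac{|y|^{k+1}}{\sqrt{(k+1)!}}.\tag{17}$$

The second bound holds because each $n$th directional derivative of $\phi$ has $L^1$ norm at most $\sqrt{n!}$.

The probability measures on $D$ form a weakly compact convex set, so the minimax theorem gives

$$\min_{\nu'(D)=1}\|(m-\nu')*\phi\|=\sup_{|\chi|\le1}\Big[(m,\chi*\phi)-\max_D(\chi*\phi)\Big].\tag{18}$$

Subtract the maximum from $\chi$ and divide by two. It then suffices to bound $(m,v)$ for functions $v$ as in (17) with $v\le0$ on $D$.

Suppose $p=2$, and let $\lambda=\max|v|e^{-V}$. If $\lambda\ge e^{-L^2}$, then $v/\lambda\in\mathcal F_L$, and Lemma 4 gives $(m,v)\le0$. Otherwise

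$$|v|\le\min(1,e^{V-L^2})\le e^{(1-\varepsilon)(V-L^2)},$$

so $(m,v)\le C_\varepsilon e^{-(1-\varepsilon)L^2}$.

Suppose $p>2$, and take $k=\lfloor L^p\rfloor$. The polynomial $P_k$ is a multiple of an element of $\mathcal F_L$. Lemma 4 gives

$$(m,v)\le\int_{D^c}|v|\,dm-\int_D|v|\,dm\le(m,|v-P_k|).$$

By (3), $(m,|y|^n)\le(Cn)^{n/p}$. Hence (17) bounds the last expression by $e^{-R(L)+O(L^p)}$.

In both cases, some probability measure $\nu'$ on $D$ has error at most $e^{-(1-\varepsilon-o(1))R(L)}$. Now put $k=\lceil e^3M^2L^p\rceil$. Tchakaloff's theorem [16] provides a probability measure with at most $\binom{k+d}{d}$ atoms in $D$ and the same moments as $\nu'$ up to degree $k$. By (17), this replacement adds at most

$$2(ML)^{k+1}/\sqrt{(k+1)!}\le e^{-R(L)}$$

to the error. By (9), there are $O(\log^d(1/\eta))$ atoms.

Finally, replace each atom by one of its preimages under $f$. Since $f(x)=x+o(|x|)$, these lie in $(1+3\varepsilon)L\mathcal K\subset I$ for large $L$. Letting $\varepsilon\to0$ proves the theorem. □

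The next theorem shows that neither more particles nor a different algorithm can improve this exponent.

**Theorem 2.** *Under the assumptions of Theorem 1, as $\eta\to0$,*

$$\Delta(I)\ge\exp\big(-(1+o(1))R(L(I))\big).$$

*Proof.* Fix $z\in S$ and $\delta\in(0,1)$. We first show that, uniformly over probability measures $\nu'$ giving no mass to $B(Lz,\delta L)$,

$$\|(m-\nu')*\phi\|\ge e^{-(1+o(1))R(L)}.\tag{19}$$

For $p\ge2$, this follows from Lemma 5, since

$$e^{-\varepsilon L^p}\le(m-\nu',\Psi)\le\|\chi\|_\infty\|(m-\nu')*\phi\|.$$

For $p<2$, the ball $B(Lz,2)$ has mass at least $e^{-(1+o(1))L^p}$ under $m*\phi$, by (6). Its mass under $\nu'*\phi$ is at most $e^{-cL^2}$, which is negligible in comparison.

Now take any sequence $I_n$ with $\eta\to0$, and write $L_n=L(I_n)$. It suffices to prove the bound along a subsequence. Let $h$ be the support function of $\mathcal K$. Separating a point of $(1+1/n)L_n\mathcal K$ from $I_n$ gives a unit vector $e_n$ with

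$$I_n\subset\{x:\ e_n\cdot x\le(1+1/n)L_nh(e_n)\}.$$

Pass to a subsequence along which $e_n\to e$. Given $\varepsilon>0$, choose $z\in S$ with $(1+\varepsilon)e\cdot z>h(e)$, and put $L=(1+\varepsilon)L_n$. For some fixed $\delta>0$ and all large $n$, the ball $B(Lz,2\delta L)$ misses $I_n$.

Since $f(x)=x+o(|x|)$, the ball $B(Lz,\delta L)$ eventually misses $f(I_n)$. Thus (19) applies to the image of every probability measure on $I_n$. Let $\varepsilon\to0$. □

If $g_{t+1}$ is bounded away from zero, as in [5], the same lower bound holds for the error $\|a_{t+1}b\nu-\nu_{t+1}\|$ of the next posterior. Indeed, (2) then applies to the inverse update, whose likelihood is $1/g_{t+1}$.

### D. Explicit Exponents

Write $\Delta(I)=\eta^{G(I)}$. By Lemma 2, truncation has exponent $1+o(1)$. Define

$$\gamma(r)=\frac{\operatorname{artanh}r}{r},\qquad\kappa_p=\frac{2\,\Gamma((p+1)/2)}{\sqrt\pi\,\Gamma(p/2)}.$$

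**Theorem 3.** *Under the assumptions of Theorem 1, the following hold as $\eta\to0$.*

1. *If $p<2$, then $G(I)\to1$.*
2. *If $p=2$, then $1<\liminf G(I)\le\limsup G(I)<\infty$.*
3. *If $V$ is quadratic, choose normalized coordinates in which $V(y)=\sum_iy_i^2/(2\sigma_i^2)$, and put $r_i=(1+\sigma_i^2)^{-1/2}$. Then*
$$\log\frac1{\Delta(I)}\sim\inf_{y\notin I}J(y),\qquad J(y)=\sum_{i=1}^d\gamma(r_i)\frac{y_i^2}{2\sigma_i^2}.\tag{20}$$
4. *If $p>2$, then $G(I)\asymp\log\log(1/\eta)$. If also $V(x)=|Ax|^p$ with $A$ invertible, then*
$$G(I)\sim\Big(\frac12-\frac1p\Big)\kappa_p\log\log\frac1\eta.\tag{21}$$

*Proof.* Theorems 1 and 2, Lemma 2 and (9) give part 1, the upper bound in part 2, and the order of growth in part 4.

*Strict improvement in part 2.* Let $Lz$ be a contact point of $u\in\mathcal F_L$. Then $V(z)\le1$ and $|z|\le M$. For $0<\rho\le1$, the function

$$s(\zeta)=L^{-2}\log|u((1+\zeta)Lz)|-1-M^2\rho^2/2$$

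is subharmonic and nonpositive on $|\zeta|\le\rho$. On the segment $[-\rho,-\rho/2]$, it is at most $(1-\rho/2)^2-1\le-\rho/2$.

Let $\omega_0>0$ be the harmonic measure at zero of the slit $[-1,-1/2]$ in the slit unit disc. The maximum principle gives $s(0)\le-\omega_0\rho/2$. With $\rho=\omega_0/(2M^2)$, this says that $V(z)\le1-c$, where $c=\omega_0^2/(8M^2)$. Convexity of $I$ now gives $L(I)^2\ge E(I)/(1-c)$.

*Part 3.* We show that $\mathcal K=\{J\le1\}$. Let $\psi_n$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$. We use the following classical facts [17], [18]. First, $|\psi_n|\le1$ and $\|\psi_n\|_1\le C(1+n)$. Second, $|\psi_n|$ attains its maximum at $\pm(1+o(1))\sqrt{2n}$. Third, Mehler's formula states that, for $\alpha>0$ and a constant $c_\alpha>0$,

$$\sum_ne^{-\alpha n}\psi_n(\xi)\psi_n(\omega)=c_\alpha\exp\Big(-\frac{\xi^2+\omega^2}{2\tanh\alpha}+\frac{\xi\omega}{\sinh\alpha}\Big).\tag{22}$$

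For a multi-index $k$, let $\psi_k$ denote the tensor product. Put $\alpha_i=\operatorname{artanh}r_i$, $\xi_i(y)=y_i/(\sigma_i\sqrt{r_i})$ and $\omega_i(w)=\sqrt{r_i}\,w_i$. Then $J=\frac12\sum_i\alpha_i\xi_i^2$ and $1/\sinh\alpha_i=\sigma_i$, so (22) becomes

$$e^{-V(y)}\phi(w-y)=c\sum_ke^{-\alpha\cdot k}\psi_k(\xi(y))\psi_k(\omega(w)).\tag{23}$$

The diagonal of (22), with parameters $2\tau\alpha_i$, also gives

$$|\psi_k(\xi)|\le C_\tau\exp\Big(\tau\,\alpha\cdot k-\frac12\sum_i\tanh(\tau\alpha_i)\xi_i^2\Big)\qquad(\tau>0).\tag{24}$$

Suppose $J(z)=1$. Take $k_i=\lfloor s\,\xi_i(z)^2/2\rfloor$ with $s\to\infty$, and let $v=(\psi_k\circ\omega)*\phi$. By (23),

$$ve^{-V}=c'e^{-\alpha\cdot k}\,\psi_k\circ\xi.$$

Since $1/\|\psi_k\|_1\le\|\psi_k\|_\infty\le1$, the maximum of $|v|e^{-V}$ is $e^{-L^2}$ with $L^2=s+O(\log s)$. By (17), $e^{L^2}v\in\mathcal F_L$. With the appropriate signs, its contact point divided by $L$ tends to $z$. Hence $\{J\le1\}\subset\mathcal K$.

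Conversely, let $z\in S$ and take $\Psi$ from Lemma 5. By (23), $\Psi e^{-V}=\sum_kc_k\,\psi_k\circ\xi$, with uniform and $L^2$ convergence. The bound on $\chi$ and the inequality $|\Psi|\le e^V$ give

$$|c_k|\le C\|\psi_k\|_1\min\big(1,e^{(1+\varepsilon)L^2-\alpha\cdot k}\big).$$

Evaluate the series at $Lz$, and use (13) and (24) with $0<\tau<1$. This yields

$$e^{-\varepsilon L^2}\le L^{O(1)}\exp\Big(\tau(1+\varepsilon)L^2-\frac{L^2}2\sum_i\tanh(\tau\alpha_i)\xi_i(z)^2\Big).$$

Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\frac12\sum_i\tanh(\tau\alpha_i)\xi_i(z)^2\le\tau$. Divide by $\tau$ and let $\tau\to0$ to obtain $J(z)\le1$. Thus $L(I)^2=\inf_{I^c}J$, proving (20).

*The constant in part 4.* The Mhaskar–Rakhmanov–Saff theorem [13], [14], [15, Secs. III.2, IV.1, IV.5] states the following. If $u\ne0$ is a polynomial on $\mathbb R$ of degree at most $n$, every maximizer of $|u(y)|e^{-|y|^p}$ satisfies $\kappa_p|y|^p\le n$, and no larger constant can replace $\kappa_p$.

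For $p>2$ the definition of $\mathcal K$ commutes with linear changes of variables, so take $V=|x|^p$. Restricting to lines through the origin gives $\mathcal K\subset\{V\le1/\kappa_p\}$. Polynomials of the form $u(e\cdot x)$, with $|e|=1$, give the reverse inclusion. Hence $L(I)^p=\kappa_pE(I)$, and (21) follows from (7). □

For Gaussian tails, (20) has a simple reading. On the logarithmic scale, the optimal error is the mass that a narrower Gaussian places outside $I$, with the $i$th principal variance divided by $\gamma(r_i)$. For elliptical tails of degree $p>2$, the leading term (21) does not depend on the dimension, the dynamics, the noise level or the shape of $I$.

### E. A Recursive Filter

The improvement can be obtained without access to the exact posterior. Start from $\widehat\nu_0=\nu_0$. At time $s$, form $\rho_s=a_sb_s\widehat\nu_{s-1}$. Then choose $\widehat\nu_s$, up to a prescribed additive tolerance, to minimize

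$$\|b_{s+1}\nu-b_{s+1}\rho_s\|\tag{25}$$

over probability measures $\nu$ with at most $N$ atoms in $I$. This step replaces both truncation and sampling.

**Theorem 4.** *In model (1), fix $t$ and the observations. Suppose that $\nu_1,\dots,\nu_t$ have profiles of the same degree $p\ge2$. Let $I$ be closed and convex, let $L_s(I)$ be given by (7) at time $s$, and put $R_*=\min_{1\le s\le t}R(L_s(I))$. There is a constant $C$ such that, if $N\ge C\log^d(1/\eta)$ and the tolerance is at most $e^{-R_*}$, then as $\eta\to0$,*

$$\|b_{t+1}\widehat\nu_t-b_{t+1}\nu_t\|+\|\rho_{t+1}-\nu_{t+1}\|\le e^{-(1-o(1))R_*}.$$

*Proof.* Put $e_s=\|b_{s+1}\widehat\nu_s-b_{s+1}\nu_s\|$, so that $e_0=0$. Let $\Delta_{N,s}$ be the optimal $N$-particle error for $\nu_s$. Two applications of the triangle inequality, followed by (2), give

$$e_s\le\Delta_{N,s}+e^{-R_*}+2\|\rho_s-\nu_s\|\le\Delta_{N,s}+e^{-R_*}+\frac{4\|g_s\|_\infty}{(b_s\nu_{s-1},g_s)}\,e_{s-1}.$$

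The last coefficient does not depend on $I$. The numbers $\log(1/\nu_s(I^c))$ are comparable by Lemma 2, so Theorem 1 applies at every step with the stated $N$. Iteration bounds $e_t$, and (2) bounds the error of $\rho_{t+1}$. □

When the critical body is the same at every step, Theorem 2 shows that this recursion has the optimal prediction exponent.

## IV. Examples

Consider first the growth model of [1], which is also the test system of [5]:

$$x_{t+1}=\frac{x_t}2+\frac{25x_t}{1+x_t^2}+8\cos(1.2t)+u_t,\qquad y_t=\frac{x_t^2}{20}+v_t.$$

Take both noises to be nondegenerate Gaussian. The dynamics are Lipschitz and equal $x/2+O(1)$. By Lemma 1, for any prior and any observations, every posterior with $t\ge1$ has profile $x^4/(800\operatorname{Var}v_t)$. Since $\kappa_4=3/2$, Theorem 3 gives

$$\Delta(I)=\eta^{(3/8+o(1))\log\log(1/\eta)}$$

for closed intervals $I$. At each fixed time, recursion (25) attains this rate with $O(\log(1/\eta))$ feasible particles. Truncating the exact posterior gives $(2+o(1))\eta$. Because $\log\log(1/\eta)$ grows slowly, lower-order terms may matter at practical values of $\eta$.

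Consider next a scalar linear Gaussian model with posterior variance $\Sigma$, and put $\sigma^2=F^2\Sigma/Q$. Then $\Delta(I)=\eta^{\gamma(r)+o(1)}$. The table compares this exponent with the earlier bounds for symmetric intervals.

| $\sigma^2$ | Achieved by truncation or [10] | Optimal exponent | Ceiling from [9] |
|---|---|---|---|
| $1$ | $1$ | $1.246$ | $5.83$ |
| $0.1$ | $1.199$ | $1.960$ | $42.0$ |
| $0.01$ | $2.308$ | $3.013$ | $402$ |

In higher dimensions, the excluded mass alone no longer determines the error. Take $\sigma_1^2=0.01$, $\sigma_2^2=1$, and the box $|y_1|\le a\sigma_1$, $|y_2|\le1.25\,a\sigma_2$, with $a\to\infty$. Almost all the excluded mass violates the first constraint. Nevertheless, (20) gives

$$G(I)\to\min\big(\gamma(r_1),\,1.25^2\gamma(r_2)\big)\approx\min(3.01,\,1.95),$$

so the second constraint limits the optimal filter.

## V. Conclusion

For model (1) and posteriors with a homogeneous tail profile, we determined the best prediction-error exponent available to particles confined to a closed convex set. When $p<2$, the linear dependence on the excluded mass cannot be replaced by any higher power. When $p=2$, it improves by a power, and when $p>2$, by more than every power.

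The results are logarithmic asymptotics at a fixed time, and we make no claim about the computational cost of (25). Efficient implementations, bounds uniform in time, and non-Gaussian process noise are left for further work.
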